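# Depth-Width Tradeoffs for Transformers on Subgraph Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the copies of a small pattern in a graph is a basic test of algorithmic reasoning. Yehudai et al. (2025) showed that a transformer of fixed depth and width $O(n^{2-1/k})$ counts any $k$-node pattern in an $n$-node graph. The known lower bounds are at most linear. We improve both sides. Three attention layers with one head and width $O(n+n^{2-1/\tau}/\log n)$ suffice, where $\tau\le k/2$ is the fractional vertex cover number of the pattern. Conversely, under the 1 vs. 2 cycle conjecture, counting any pattern with width $O(n^{2-\epsilon})$ takes $\Omega_\epsilon(\log\tau)$ layers. Under this conjecture, a class of patterns can therefore be counted with a common depth and a common exponent below 2 exactly when its vertex cover number is bounded. We also show that every pattern of treewidth two can be detected with linear width. For some of these patterns, the conjecture implies that reducing the depth to a smaller constant forces nearly quadratic width.

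## 1 Introduction

The cost of a transformer is largely set by its *depth*, the number of layers, and its *width*, the embedding dimension. Layers run one after another, while the work inside a layer runs in parallel. It is therefore useful to know when width can replace depth, and how much width is needed.

Yehudai et al. (2025) studied this question for graphs given as $n$ adjacency-row tokens. They placed several tasks in a hierarchy of widths, mostly with nearly matching bounds. Subgraph problems are the exception. Their Theorem 5.2 counts a $k$-node pattern with width $O(n^{2-1/k})$ and a depth independent of $k$, while their lower bound is at most linear. They also ask whether any task needs a width strictly between linear and quadratic. This paper addresses the following question:

> *How wide must a shallow transformer be to count a given pattern?*

We show that the relevant parameter is the fractional vertex cover number $\tau$ of the pattern. Table 1 summarizes the results.

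| Task | Yehudai et al. | This paper |
|---|---|---|
| Counting a $k$-node pattern | $O(n^{2-1/k})$ | $O(n+n^{2-1/\tau}/\log n)$, with $\tau\le k/2$ |
| Counting $K_4$ | $O(n^{7/4})$ | $O(n^{3/2}/\log n)$ |
| Counting $K_{3,k-3}$ | $O(n^{2-1/k})$ | $O(n^{5/3}/\log n)$ |
| Detecting a pattern of treewidth two | $O(n^{2-1/k})$ | $O(n)$, with $k$ layers |
| Lower bound at a fixed depth | $\tilde\Omega(n)$ for directed 2-cycles | $n^{2-\epsilon}$ for counting any pattern with large $\tau$ (conditional) |

*Table 1: Width bounds for subgraph problems. "Large" depends only on $\epsilon$ and the depth.*

Section 4 treats linear width. Section 5 contains the two main results, the upper bound of Theorem 5.1 and the lower bound of Theorem 5.4. It also gives, for every $\alpha\in(1,2)$, a task whose width at constant depth is conditionally $n^{\alpha}$, up to an arbitrarily small change in the exponent.

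All constructions are deterministic and exact. The conditional results use the same conjecture as the Eulerian cycle bound of Yehudai et al.

## 2 Related Works

**Transformers on graph tasks.** Sanford, Hsu and Telgarsky (2024) related transformers to Massively Parallel Computation (MPC) and derived conditional lower bounds for sublinear width. Sanford et al. (2024) count cliques using additional blank tokens. Bechler-Speicher et al. (2026) show that, for triangle counting on adjacency rows, the product of width, precision, heads and depth is $\Omega(n)$. Their depth bounds for closed walks and connectivity rest on simulation in $\mathsf{TC}^0$, which does not cover arbitrary MLPs. For arbitrary MLPs, we know of no earlier improvement of the general exponent $2-1/k$, and no earlier super-linear width bound for counting a fixed pattern.

**Subgraph counting in other models.** Dolev, Lenzen and Peled (2012) list $k$-node subgraphs in the congested clique with $O(n^{2-2/k})$ bits per machine. The HyperCube join algorithm refines their partition using fractional vertex covers (Afrati and Ullman, 2010; Beame, Koutris and Suciu, 2017). Theorem 5.1 uses this division of work. Its new part is a way to route the data through one attention head with constant overhead.

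For sequential running time, Curticapean and Marx (2014) showed that bounded vertex cover number characterizes the tractable pattern classes, under a standard hypothesis. Such hardness does not constrain arbitrary MLPs, whose computation is free. Our lower bound needs a different source of hardness, which we combine with the interpolation method of Curticapean, Dell and Marx (2017).

## 3 Problem setting and notations

### 3.1 Transformers

We use the model of Yehudai et al. There are $n$ tokens, indexed by $\mathbb Z_n=\{0,\dots,n-1\}$, and no blank tokens. An input MLP maps each token to $x_i\in\mathbb R^m$. A head with matrices $Q,K,V\in\mathbb R^{m\times m}$ returns to token $i$ the vector
$$\frac{\sum_j e^{\langle Qx_i,Kx_j\rangle}\,Vx_j}{\sum_j e^{\langle Qx_i,Kx_j\rangle}}.$$
Each of the $L\ge1$ layers adds the outputs of its $H$ heads to $x_i$ and then applies an MLP. An MLP is an arbitrary function of one token and its index. The answer is read from token $0$.

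Parameters and embeddings are fixed-point numbers with $p=O(\log n)$ bits, and the output of each head is rounded to this precision. Our constructions use one head. Our lower bounds allow up to $n^2$ heads. The MLPs in Theorems 4.1 and 5.1 compute polynomial-time functions for each fixed pattern.

### 3.2 Graph inputs and patterns

The input is a simple undirected graph $G$ on $\mathbb Z_n$, and token $i$ is row $i$ of its adjacency matrix $A$. A *pattern* $F$ is a nonempty simple graph with $k$ nodes, none of them isolated. Unless stated otherwise, $F$ is fixed and $O(\cdot)$ may depend on it. We write $\mathrm{sub}(F,G)$ for the number of subgraphs of $G$ isomorphic to $F$, and $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$.

The *fractional vertex cover number* is
$$\tau(F)=\min\Big\{\sum_a y_a:\ y\ge0,\ y_a+y_b\ge1\text{ for all }ab\in E(F)\Big\}.$$
It lies in $[1,k/2]$ and is within a factor of two of the vertex cover number. A *quotient* of $F$ is obtained by partitioning its nodes into independent sets, merging each set into one node, and removing parallel edges. In particular, $F$ is a quotient of itself.

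### 3.3 The 1 vs. 2 cycle conjecture

In an MPC round, each machine computes an arbitrary function of its memory. It then sends and receives messages whose total size fits in that memory.

**Conjecture 3.1** (Sanford, Hsu and Telgarsky, 2024, Conjecture 2.4). *Fix $\delta\in(0,1)$. An MPC protocol with polynomially many machines, each with $O(N^\delta)$ words of memory, needs $\Omega(\log N)$ rounds to distinguish one cycle of length $N$ from two cycles of length $N/2$, given the list of edges.*

## 4 Subgraph problems with a linear embedding dimension

Yehudai et al. compute powers of $A$ with linear width. This counts closed walks, and hence triangles. Longer closed walks may repeat nodes, so they need not be cycles. We show that linear width detects cycles of every fixed length, along with all other patterns of treewidth two.

**Theorem 4.1.** *Let $F$ be a pattern with $k$ nodes. There is a transformer with $k$ layers, one head and width $O(n)$ that*

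1. *detects $F$, if $F$ has treewidth at most two;*
2. *computes $\mathrm{sub}(F,G)$, if every quotient of $F$ has treewidth at most two.*

*The second case includes all patterns with at most five edges and all cycles of length at most seven.*

The proof first shows that one softmax layer multiplies integer matrices exactly. (Giannou et al., 2023, give an approximate construction.) Each product eliminates one pattern node of degree at most two. A squared Vandermonde weight discards maps that repeat a node, an idea from extensor coding (Brand, Dell and Husfeldt, 2018). The use of matrix products for short cycles follows Alon, Yuster and Zwick (1997).

## 5 Subgraph problems with a sub-quadratic embedding dimension

### 5.1 A three-layer solution for every pattern

**Theorem 5.1.** *For every pattern $F$, there is a transformer with three attention layers, one head and width*
$$O\big(n+n^{2-1/\tau(F)}/\log n\big)$$
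*that computes $\mathrm{sub}(F,G)$. For $k\ge3$, width $O(n^{2-2/k}/\log n)$ suffices, and it also suffices for counting induced copies.*

Each token examines a few submatrices of $A$, with $O(n^{2-1/\tau})$ entries in total. The difficulty is in delivering them. A token shows the same value vector to every recipient, but different recipients need different parts of its row. We choose the submatrices to be translates of one another, so that delivery consists of cyclic shifts of the tokens. A Fourier transform turns a shift into a local multiplication. Two layers can therefore shift every coordinate by its own amount, and a third layer adds the local counts.

This width is optimal for any method in which each copy is seen by some token. Say that a value of a token at a given layer *certifies* an edge if the edge belongs to every input graph producing that value. A transformer *lists* $F$ if there is a layer at which, on every input, each copy of $F$ has all its edges certified by a single token.

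**Proposition 5.2.** *If $\tau(F)>1$, the smallest width of a transformer that lists $F$, at any depth, is $\Theta(n^{2-1/\tau(F)}/\log n)$.*

This bound is unconditional. Its proof adapts the information arguments of Izumi and Le Gall (2017) and Beame et al. With more layers, counting can be cheaper than listing.

**Corollary 5.3.** *A pattern with $k$ nodes and $e\ge3$ edges can be counted with $k+3$ layers, one head and width $O(n^{2-3/e})$.*

For the $k$-cycle, this gives exponent $2-3/k$, whereas listing has exponent $2-2/k$.

### 5.2 Necessity of nearly-quadratic width for counting

The next result makes no assumption about how the transformer works.

**Theorem 5.4.** *Assume Conjecture 3.1. For every $\epsilon\in(0,1]$ there is $c>0$ such that, for every pattern $F$, any family of depth-$L$ transformers of width $O(n^{2-\epsilon})$ that computes $\mathrm{sub}(F,G)$ has*
$$L\ge c\log\tau(F).$$

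Thus, at any fixed depth, the exponent must tend to 2 as $\tau$ grows. This holds even for paths and matchings. Together with Theorem 5.1, it gives a complete classification.

**Corollary 5.5.** *Assume Conjecture 3.1. For a class $\mathcal F$ of patterns, the following are equivalent:*

1. *There are $L$ and $\epsilon>0$ such that every $F\in\mathcal F$ can be counted with depth $L$ and width $O(n^{2-\epsilon})$.*
2. *The vertex cover numbers of the patterns in $\mathcal F$ are bounded.*

*When these hold, $L=3$ suffices.*

To prove Theorem 5.4, we must fit a cycle instance of size $N$ into a graph with about $\sqrt N$ nodes. A position on the cycle must then be represented by an edge. We give each position two hash values, and name it by the two sequences of values seen during the next few steps. These sequences are the endpoints of its edge. A step along the cycle shifts both sequences, which can be checked on each endpoint separately. A walk of $h$ steps thus becomes a ladder with $h+1$ rungs. Finally, every pattern with large $\tau$ has a quotient containing a long subdivided ladder.

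### 5.3 Consequences for detection

The same reduction applies to detection, and it allows the pattern to grow with $n$.

**Theorem 5.6.** *Assume Conjecture 3.1. For every $\epsilon\in(0,1]$ there is $c>0$ such that transformers of width $O(n^{2-\epsilon})$ need depth at least $c\log k$, for all large $n$, to detect*

1. *the clique $K_k$, for any $3\le k=k(n)\le n^c$;*
2. *the $k$-node member of an explicit infinite family of outerplanar patterns.*

Taking $k=\lfloor n^c\rfloor$ gives depth $\Omega(\log n)$ at width $O(n^{2-\epsilon})$. Yehudai et al. obtained this tradeoff for multigraphs whose tokens also carry path fragments. Here the tokens are the adjacency rows of a simple graph.

**Corollary 5.7.** *Assume Conjecture 3.1.*

1. *For every $L$ and $\epsilon>0$, some fixed pattern can be detected with constant depth and width $O(n)$, but not with depth $L$ and width $O(n^{2-\epsilon})$.*
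2. *Let $\alpha\in(1,2)$. Detecting a clique on $\lceil\log n\rceil$ nodes in graphs with at most $n^\alpha$ edges is possible with two layers and width $O(n^\alpha)$. It is impossible with any constant depth and width $O(n^{\alpha-\epsilon})$, for every $\epsilon>0$.*

The second part gives a conditional answer to the question on intermediate widths. Its upper bound uses an unrestricted final MLP.

## 6 Discussion and Future Work

Under Conjecture 3.1, the vertex cover number determines which pattern classes can be counted at a fixed depth with a fixed exponent below 2. Several finer questions remain open.

Theorem 5.4 shows that the exponent tends to 2, but gives no rate, because the conjecture leaves its constants unspecified. The exact exponent $2-1/\tau$ is proved optimal only for listing. We obtain no super-linear counting bound for a specific small pattern such as $K_4$, nor for a fixed pattern when the depth may depend arbitrarily on it. For cliques, our exponent $2-2/k$ equals that of Dolev et al. in the congested clique. Whether deeper transformers can beat it for $k\ge4$ is a natural next question.

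## Appendix A. Proofs from Section 4

We describe constructions by the data each token stores. The MLPs perform local computations. The residual connection preserves every coordinate to which attention does not write.

### A.1 Exact matrix products

**Lemma A.1.** *Let $W\in\mathbb Z^{n\times n}$ and $Y\in\mathbb Z^{n\times d}$ have entries of absolute value at most an integer $B=n^{O(1)}$, $B\ge1$. If token $i$ knows row $i$ of both, then one single-head layer with $O(n+d)$ additional coordinates gives it row $i$ of $WY$. Any constant number of such products can share the layer.*

*Proof.* Put $C=4nB^2$ and $W'_{ij}=W_{ij}+C\in[1,2C]$. Token $i$ knows $S_i=\sum_jW'_{ij}\le2nC$. It appends four blocks to its data:

- the vector $(\ln W'_{ij})_j$, rounded with error at most $\xi$;
- the unit vector $e_i$;
- row $i$ of $Y$;
- $d$ zeros.

The query selects the first block and the key selects the second. The value matrix copies the third block into the fourth.

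The attention weight from $i$ to $j$ is within a factor $e^{2\xi}$ of $W'_{ij}/S_i$. After rounding with error at most $\xi\le1/2$, output coordinate $c$ differs from $(W'Y)_{ic}/S_i$ by at most $(e^{2\xi}-1)B+\xi\le5\xi B$. Take $\xi<1/(20nCB)$, which needs $O(\log n)$ bits. Multiplying by $S_i$ and rounding to an integer then recovers
$$(W'Y)_{ic}=(WY)_{ic}+C\sum_jY_{jc}.$$
Since $|(WY)_{ic}|\le C/4$, the residue modulo $C$ determines $(WY)_{ic}$.

For products $W_0Y_0,\dots,W_tY_t$ with constant $t$, apply this construction, with a larger entry bound, to $\sum_aC^aW_a$ and the concatenation $(Y_0|\cdots|Y_t)$. Block $b$ of the result is $\sum_aC^aW_aY_b$. Its signed base-$C$ digits have absolute value at most $C/4$, so they are uniquely determined. Digit $b$ is $W_bY_b$. ∎

### A.2 Proof of Theorem 4.1

**Weighted sums.** Let $J$ be a graph with at most $k$ nodes. Give each node $a$ a vector $w_a\in\mathbb Z^n$, and each edge $ab$ a matrix $\Phi_{ab}=\Phi_{ba}^\top\in\mathbb Z^{n\times n}$, all with polynomially bounded entries. Define
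$$Z=\sum_{v:V(J)\to\mathbb Z_n}\ \prod_a w_a(v_a)\prod_{ab\in E(J)}\Phi_{ab}(v_a,v_b).\tag{1}$$
Suppose token $i$ stores every $w_a$, and row $i$ of every $\Phi_{ab}$ and $\Phi_{ba}$. One layer sums out a node $b$ of degree at most two and preserves this arrangement.

- If $b$ has neighbors $a,c$, use Lemma A.1 to compute $(\Phi_{ab}\,\mathrm{diag}(w_b))\Phi_{bc}$ and its transpose $(\Phi_{cb}\,\mathrm{diag}(w_b))\Phi_{ba}$. Multiply them entrywise into $\Phi_{ac}$ and $\Phi_{ca}$. If $ac$ was not an edge, first add it with the all-ones matrix.
- If $b$ has one neighbor $a$, apply Lemma A.1 with $Y=\Phi_{ba}$ and every row of $W$ equal to $w_b$. Every token multiplies the resulting vector entrywise into $w_a$.
- If $b$ is isolated, every token records the scalar factor $\sum_i w_b(i)$.

All numbers stay polynomially bounded, and each step replaces $J$ by a minor. Every nonempty simple graph of treewidth at most two has a node of degree at most two. For such $J$, we therefore compute $Z$ with $k$ layers and width $O(n)$. By Lemma A.1, a constant number of these computations can run together.

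**Detection.** Regard the nodes of $G$ as integers. The sum
$$\sum_{v:V(F)\to\mathbb Z_n}\ \prod_{a<b}(v_a-v_b)^2\prod_{ab\in E(F)}A(v_a,v_b)$$
is positive exactly when $G$ contains $F$. Expanding the first product into monomials writes it as an integer combination of constantly many sums (1). Each has $J=F$, $\Phi_{ab}=A$, and node weights of the form $w_a(i)=i^{d_a}$. This proves the first claim.

**Counting.** Möbius inversion over the partitions of $V(F)$ gives
$$\mathrm{sub}(F,G)=\sum_J\beta_J\hom(J,G),\tag{2}$$
where $J$ ranges over the isomorphism types of quotients of $F$. A partition $\pi$ into independent sets contributes
$$\frac{(-1)^{k-|\pi|}}{|\mathrm{Aut}(F)|}\prod_{S\in\pi}(|S|-1)!$$
to the coefficient of its quotient. The sign depends only on $|V(J)|$, so every $\beta_J$ is nonzero. Each $\hom(J,G)$ is a sum of the form (1), which proves the second claim.

For the examples, recall that a graph of treewidth at least three contains a subdivision of $K_4$, and so has at least six edges. This covers patterns with at most five edges. A quotient of a cycle of length at most seven, with parallel edges retained, has at most seven edges and only even degrees. Removing the edges of a subdivided $K_4$ would leave at most one edge but four nodes of odd degree, which is impossible. ∎

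## Appendix B. Proofs from Section 5

### B.1 Proof of Theorem 5.1

**Lemma B.1.** *Fix $\delta_1,\dots,\delta_d\in\mathbb Z_n$. Suppose token $i$ stores integers $Y_{i,1},\dots,Y_{i,d}$ of absolute value at most an integer $B=n^{O(1)}$, $B\ge1$. Two single-head layers with $O(n+d)$ additional coordinates give token $i$ all the numbers $Y_{i+\delta_c,\,c}$.*

*Proof.* Linnik's theorem states that the least prime congruent to $1$ modulo $q$ is at most $q^{O(1)}$. Choose a prime $P\equiv1\pmod{2nB}$ with $P=n^{O(1)}$, and an element $\omega\in\mathbb F_P$ of order $n$.

Using Lemma A.1 and reducing modulo $P$, token $l$ obtains $\hat Y_{l,c}=\sum_j\omega^{lj}Y_{j,c}$. It multiplies this by $\omega^{-l\delta_c}$. A second application of Lemma A.1 gives token $i$ the value
$$\frac1n\sum_l\omega^{-il}\omega^{-l\delta_c}\hat Y_{l,c}=\sum_jY_{j,c}\cdot\frac1n\sum_l\omega^{l(j-i-\delta_c)}=Y_{i+\delta_c,\,c}$$
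in $\mathbb F_P$. Since $P>2B$, this determines the integer. ∎

The next lemma is an unbalanced version of the universal sets studied by Alon, Bukh and Sudakov (2009).

**Lemma B.2.** *Let $y_1,\dots,y_k\ge0$ sum to $1$. There are sets $D_a\subseteq\mathbb Z_n$ with $|D_a|\le2^{k+1}n^{1-y_a}$ such that, for every $v\in\mathbb Z_n^k$, some $z\in\mathbb Z_n$ satisfies $v_a\in z+D_a$ for all $a$.*

*Proof.* Put $t_a=\lceil n^{y_a}\rceil$ and $T=\prod_at_a\in[n,2^kn]$. Write residues modulo $T$ in the mixed radix $(t_1,\dots,t_k)$, least significant digit first. Take the integers in $(-T,T)$ whose residue has $a$-th digit zero, and let $D_a$ be their image modulo $n$. Then $|D_a|\le2T/t_a\le2^{k+1}n^{1-y_a}$.

Given $v$, choose the digits of an integer $z\in[0,T)$ in order. The $a$-th digit of $(v_a-z)\bmod T$ depends only on the first $a$ digits of $z$. It takes every value as the $a$-th digit of $z$ varies, so we can make it zero. Since $v_a-z\in(-T,T)$, the residue of $z$ modulo $n$ has the required property. ∎

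*Proof of the theorem.* Let $y$ be an optimal fractional vertex cover divided by $\tau=\tau(F)$, and take the sets of Lemma B.2. For every edge $ab$ of $F$,
$$|D_a||D_b|=O(n^{2-y_a-y_b})=O(n^{2-1/\tau}).$$
Assign each tuple $v\in\mathbb Z_n^k$ to the token $z$ constructed in the lemma. This assignment does not depend on $G$.

For every edge $ab$, with a fixed orientation, and every $\delta\in D_a$, token $j$ forms the bit string
$$\big(A(j,\ j-\delta+\delta')\big)_{\delta'\in D_b}$$
from its own row. It packs the string into integers of $\lfloor\log_2n\rfloor$ bits. We assign the shift $\delta$ to these coordinates. The total number of coordinates is
$$\sum_{ab\in E(F)}|D_a|\left\lceil\frac{|D_b|}{\lfloor\log_2n\rfloor}\right\rceil=O\big(n+n^{2-1/\tau}/\log n\big).$$

By Lemma B.1, after two layers token $z$ holds the string formed by token $z+\delta$, namely $(A(z+\delta,z+\delta'))_{\delta'\in D_b}$. It therefore knows the submatrix $A[z+D_a,\,z+D_b]$ for every edge $ab$.

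Its MLP counts the tuples assigned to it that are injective and map all edges of $F$ to edges of $G$. The third layer adds these counts, by Lemma A.1 with the all-ones matrix. Dividing by $|\mathrm{Aut}(F)|$ gives $\mathrm{sub}(F,G)$.

For induced copies, take $y_a=1/k$, deliver the submatrices for all pairs $a\ne b$, and check non-edges as well. ∎

### B.2 Proofs of Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* For the upper bound, let each token keep its packed submatrices after the second layer above.

For the lower bound, fix the layer that lists $F$, and let $G$ be uniformly random. A token value that certifies more than $mp+n$ edges occurs with probability at most $2^{-mp-n}$. There are $n$ tokens with at most $2^{mp}$ values each. Hence, with probability at least $1-n2^{-n}$, every token certifies at most $mp+n$ edges. The expected number of copies of $F$ is $\Omega(n^k)$, and the exceptional graphs contribute at most $n^{k+1}2^{-n}$ to it. So some non-exceptional graph has $\Omega(n^k)$ copies.

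By linear programming duality, there are edge weights $u_{ab}\ge0$ with total $\tau$ and with sum at most $1$ at each node of $F$. For such weights, independent variables $v_a$, and indicator functions $f_{ab}$, Finner's inequality (1992) states that
$$\mathbb E\prod_{ab}f_{ab}(v_a,v_b)\le\prod_{ab}(\mathbb Ef_{ab})^{u_{ab}}.$$
Thus a set of $mp+n$ edges contains at most $n^k(2(mp+n)/n^2)^\tau$ copies of $F$. Summing over the tokens gives $n\,(2(mp+n)/n^2)^\tau=\Omega(1)$. Since $\tau>1$, this yields $mp=\Omega(n^{2-1/\tau})$. ∎

*Proof of Corollary 5.3.* Use (2), treating all quotients simultaneously. In each quotient, eliminate nodes of degree at most two as in Appendix A.2. This never increases the number of edges. A nonempty remainder has minimum degree at least three. It therefore has at most $2e/3$ nodes and fractional vertex cover number at most $e/3$. Evaluate its weighted sum (1) as in Appendix B.1, sending the entries of $\Phi_{ab}$ without packing. This takes three more layers and width $O(n^{2-3/e})$. ∎

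### B.3 From cycles to ladders

By a *circuit* we mean one whose gates compute arbitrary Boolean functions, with unrestricted fan-out. The first two lemmas follow the simulations of Roughgarden, Vassilvitskii and Wang (2018) and of Sanford, Hsu and Telgarsky (2024). We prove them because their constants must not depend on the pattern.

**Lemma B.3.** *Assume Conjecture 3.1. For all $\delta\in(0,1)$ and $\Gamma\ge1$ there is $c_0>0$ with the following property. For all large even $N$, every circuit for the 1 vs. 2 cycle problem with fan-in at most $N^\delta$ and at most $N^\Gamma$ gates has depth at least $c_0\log N$.*

*Proof.* For each $N$, take such a circuit of minimum depth $D(N)$. Give every input word and every gate its own machine. Each value reaches the gates that read it through a private tree of machines, of arity $\lfloor N^\delta\rfloor$ and height $O(\Gamma/\delta)$. This is an MPC protocol with polynomially many machines, memory $O(N^\delta)$, and $O_{\delta,\Gamma}(D(N))$ rounds. The conjecture gives $D(N)=\Omega(\log N)$, and the function $D$ depends only on $\delta$ and $\Gamma$. ∎

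**Lemma B.4.** *For large $n$, a depth-$L$ transformer with $m,H\le n^2$ is computed by a circuit of depth $D=5L+1$, fan-in $O((m+n)\log n)$, and at most $Dn^6$ gates.*

*Proof.* The input MLP takes one level. Each layer then takes five levels.

- One level computes all scores and all coordinates of the value vectors. Each has an exact representation with $O(\log n)$ bits and depends on at most two embeddings.
- One level computes the rounded head outputs. Each coordinate depends on $n$ scores and $n$ value coordinates.
- Two levels add the heads, at most $n$ at a time.
- One level applies the residual connection and the MLP, which depend on $O(m\log n)$ bits.

Each level has $O(n^5\log n)$ gates. ∎

The *ladder* $\Lambda_h$ has nodes $(i,j)$ for $0\le i\le h$ and $j\in\{1,2\}$. Its $3h+1$ edges are the *rungs* $(i,1)(i,2)$ and the *rail edges* $(i,j)(i+1,j)$.

An *instance* on a graph $J$ consists of a nonempty finite domain $U$ and a relation $R_{ab}\subseteq U\times U$ for each edge, with $R_{ba}$ the reverse of $R_{ab}$. Relations are given as tables of bits. The instance is *solvable* if there are values $u_a\in U$ with $(u_a,u_b)\in R_{ab}$ on every edge.

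The next lemma is the main step. It composes permutations of $M$ points using a domain of size close to $\sqrt M$. The exponent in the number of instances does not depend on $h$.

**Lemma B.5.** *Fix an integer $r\ge1$, let $M$ be large, and let $1\le h\le M$. There is an AND/OR/NOT circuit of unbounded fan-in, depth $O(1)$ and size $M^{O(r)}$ that takes the matrices of permutations $f_1,\dots,f_h$ of $[M]$ and outputs instances $I_{g,x,y}$ on $\Lambda_h$. Here $x,y\in[M]$, and $g$ ranges over a set of size $M^{O(r)}$. Each instance has domain size at most $2^{r+1}hM^{1/2+1/(2r)}$, and*
$$f_h\circ\dots\circ f_1(x)=y\iff I_{g,x,y}\text{ is solvable for some }g.$$

*Proof.* By Bertrand's postulate, choose a prime $q$ with $(hM)^{1/(2r)}<q\le2(hM)^{1/(2r)}$. Identify $[M]$ with a subset of $\mathbb F_q^{2r}$. Let $g=(g_0,\dots,g_{r-1})$ range over all tuples of linear maps $\mathbb F_q^{2r}\to\mathbb F_q^2$. There are $q^{4r^2}=M^{O(r)}$ tuples. Extend the sequence by $g_{i+r}=g_i$, and let $f_i$ be the identity for $i>h$.

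**Names.** For $0\le i\le h$ and $u\in[M]$, put $u^{(0)}=u$ and $u^{(j)}=f_{i+j}(u^{(j-1)})$. Define
$$w_i(u)=\big(g_i(u^{(0)}),\,g_{i+1}(u^{(1)}),\dots,g_{i+r}(u^{(r)})\big)\in(\mathbb F_q^2)^{r+1}.$$
The *prefix* and *suffix* of a word of length $r+1$ are its first and last $r$ letters. By construction, for $i<h$,
$$\mathrm{suffix}\big(w_i(u)\big)=\mathrm{prefix}\big(w_{i+1}(f_{i+1}(u))\big).\tag{3}$$
Call $u$ *unique at level $i$* if no $u'\ne u$ has $\mathrm{prefix}(w_i(u'))=\mathrm{prefix}(w_i(u))$. Taking the first or second component of every letter splits $w_i(u)$ into two words $w_i^1(u),w_i^2(u)\in\mathbb F_q^{r+1}$.

**The instance.** The domain is $U=\mathbb F_q^{r+1}$, which satisfies the size bound. Put $S_0=\{x\}$. For $0<i<h$, let $S_i$ be the set of points unique at level $i$. Put $S_h=\{y\}$ if $y$ is unique at level $h$, and $S_h=\emptyset$ otherwise. The relations are as follows.

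- Rung $i$ allows the pairs $(w_i^1(u),w_i^2(u))$ with $u\in S_i$.
- A rail edge requires the suffix of its earlier word to equal the prefix of its later word.

**Soundness.** A solution gives a point $u_i\in S_i$ for every rung. The two rail edges between rungs $i$ and $i+1$ give
$$\mathrm{suffix}(w_i(u_i))=\mathrm{prefix}(w_{i+1}(u_{i+1})).$$
By (3) and the uniqueness of $u_{i+1}$, we get $u_{i+1}=f_{i+1}(u_i)$. Hence the composition maps $x$ to $y$.

**Completeness.** Let $x=u_0,u_1,\dots,u_h=y$ be the true trajectory, and choose $g$ uniformly. Fix $i\ge1$ and $u'\ne u_i$. The maps $f_j$ are injective, so the trajectories of $u_i$ and $u'$ from level $i$ differ at every step. Any $r$ consecutive maps $g_j$ are independent, and each takes equal values on two given distinct points with probability $q^{-2}$. The two prefixes therefore agree with probability $q^{-2r}$.

A union bound over $i$ and $u'$ gives failure probability at most $hMq^{-2r}<1$. So for some $g$, every $u_i$ with $i\ge1$ is unique at its level. The names of $u_0,\dots,u_h$ then solve $I_{g,x,y}$.

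**The circuit.** For fixed $g,i,u$, the statement that $w_i(u)$ equals a given word is an OR over at most $M^r$ trajectories. Each trajectory is tested by an AND of $r$ matrix entries. Uniqueness and the rung tables are computed from these bits with $O(1)$ further levels and $M^{O(r)}$ gates. The rail tables are constant. ∎

Consider a task on $n$-node graphs whose answers have $O(\log n)$ bits. Say that it *encodes* $(h,s)$-ladders if, for every domain size up to $s$, the solvability of an instance on $\Lambda_h$ is a function of the answers on $O(1)$ query graphs. Each adjacency entry of a query graph must be a constant or a fixed bit of the instance.

**Proposition B.6.** *Assume Conjecture 3.1. For every $\epsilon\in(0,1]$ there are $\eta,c_1>0$ with the following property. Let $2\le h=h(n)\le n^\eta$. Suppose that, for all large $n$, a task encodes $(h,n^{1-\eta})$-ladders and has a circuit of depth $D=D(n)\ge1$, fan-in $O(n^{2-\epsilon}\log n)$, and at most $Dn^{12}$ gates. Then $D\ge c_1\log h$ for all large $n$.*

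*Proof.* We use the self-reducibility of iterated products, as in Allender and Koucký (2010). We will take $c_1\le1$, so we may assume $D\le\log n$.

Put $r=\lceil8/\epsilon\rceil$, $\eta=1/(8r)$ and $\delta=1-\epsilon/5$. Let $N$ be the largest even integer for which $M=2N$ satisfies $M^{1/2+1/r}\le n$. Then $n=\Theta(M^{1/2+1/r})$, and $n\le N$ for large $n$. The domain size $s$ in Lemma B.5 satisfies
$$sn^\eta\le2^{r+1}M^{1/2+1/(2r)+2\eta}=2^{r+1}M^{1/2+3/(4r)}\le n.$$
So the task encodes all the instances of that lemma. Also,
$$n^{2-\epsilon}=O\big(M^{(1-\epsilon/2)(1+2/r)}\big)=O\big(M^{1-\epsilon/4}\big).$$
The given circuit therefore has fan-in at most $N^\delta$ for large $n$.

To compose $h$ permutations of $[M]$, build all the instances of Lemma B.5. Run the given circuit on all their query graphs in parallel. One gate per instance combines the answers, and an OR over $g$ gives each entry of the product. Replace large AND and OR gates by trees of fan-in at most $N^\delta$. For large $n$, the result has depth $O_\epsilon(D)$ and size $N^{O_\epsilon(1)}$. These two constants depend only on $\epsilon$. Constants that depend on the task affect only how large $n$ must be.

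Now take a 1 vs. 2 cycle input with $N$ edges. Index its $M$ oriented edges by list position and orientation. Let $f$ send an oriented edge to the next one along its cycle. Each entry of the matrix of $f$ depends on $O(\log N)$ input bits. All orbits of $f$ have length $N$ in the one-cycle case and length $N/2$ in the two-cycle case. It is therefore enough to test whether $f^{N/2}$ is the identity.

Compute this power by an $h$-ary tree of compositions, padded with identities. The tree has at most $\lceil\log_hN\rceil\le2\log N/\log h$ levels of compositions and $O(N^2)$ nodes. We obtain a circuit of fan-in at most $N^\delta$, size $N^{O_\epsilon(1)}$, and depth $O_\epsilon(D\log N/\log h)$. By Lemma B.3, this depth is at least $c_0\log N$, where $c_0$ depends only on $\epsilon$. The claim follows. ∎

We turn instances into graphs in the usual way. For an instance $I$ on $J$, the graph $G_I$ has node set $V(J)\times U$. It joins $(a,u)$ and $(b,u')$ when $ab\in E(J)$ and $(u,u')\in R_{ab}$. Patterns have no isolated nodes, so query graphs can be padded to $n$ nodes with isolated nodes.

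### B.4 Proof of Theorem 5.4

**Step 1: a quotient contains a long ladder.** We show that, for an absolute constant $C$, if $\tau(F)\ge Ch^3$ then some quotient $J$ of $F$ contains a subdivision of $\Lambda_h$.

Take a maximum matching of $F$, of size $\nu$. Its endpoints cover all edges, so $\nu\ge\tau(F)/2$. Let $d$ be the average degree of the subgraph induced on these endpoints. Bollobás and Thomason (1998) proved that average degree at least $C_1t^2$ forces a subdivision of $K_t$, for an absolute constant $C_1$. So if $d\ge C_1(2h+2)^2$, we can take $J=F$.

Otherwise, say that two matching edges *conflict* if an edge of $F$ joins them. The conflict graph has $\nu$ nodes and at most $\nu d$ edges. By Turán's theorem, it has an independent set of size at least $\nu/(2d+1)$. This is at least $3h+1$ when $C$ is large enough.

Thus $F$ has an induced matching with $3h+1$ edges. Assign these edges bijectively to the edges of $\Lambda_h$, and merge endpoints that correspond to the same ladder node. The merged sets are independent because the matching is induced. The resulting quotient contains $\Lambda_h$.

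**Step 2: from ladders to homomorphism counts.** Extend an instance on $\Lambda_h$ to an instance $I$ on $J$. On the path representing a ladder edge, put the original relation on the last edge and equality on the others. Put $U\times U$ on all remaining edges of $J$. This preserves solvability.

Let $\chi:G_I\to J$ be the projection, which is a homomorphism. By inclusion-exclusion,
$$\sum_{S\subseteq V(J)}(-1)^{|V(J)\setminus S|}\hom\big(J,\,G_I[S\times U]\big)\tag{4}$$
counts the homomorphisms $\phi:J\to G_I$ for which $\chi\circ\phi$ is onto $V(J)$. Every solution of $I$ gives such a map. Conversely, for such a map, $\sigma=\chi\circ\phi$ is a bijective endomorphism of a finite graph, hence an automorphism. Then $\phi\circ\sigma^{-1}$ gives a solution. So (4) is positive exactly when $I$ is solvable.

**Step 3: from homomorphism counts to counts of $F$.** This step follows Curticapean, Dell and Marx (2017). For pairwise non-isomorphic simple graphs $J_1,\dots,J_t$, there are simple graphs $X_1,\dots,X_t$ such that the matrix $(\hom(J_a,X_b))_{a,b}$ is invertible (Lovász, 2012, Proposition 5.44). Apply this to the quotients of $F$.

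Let $G\times X$ be the tensor product, in which two pairs are adjacent when they are adjacent in both coordinates. Homomorphism counts are multiplicative under this product, so (2) gives
$$\mathrm{sub}(F,G\times X_b)=\sum_a\beta_{J_a}\hom(J_a,G)\hom(J_a,X_b).$$
The matrix is invertible and $\beta_J\ne0$. These $t$ counts therefore determine $\hom(J,G)$.

**Conclusion.** Solvability is a function of the counts of $F$ in the graphs $G_I[S\times U]\times X_b$. There are $O(1)$ such graphs, each with $O(|U|)$ nodes. Their entries are constants or bits of the ladder instance. Counting $F$ thus encodes $(h,n^{1-\eta})$-ladders for large $n$, with $h=\lfloor(\tau(F)/C)^{1/3}\rfloor$.

If $h\ge2$, Lemma B.4 and Proposition B.6 give $5L+1\ge c_1\log h$, and so $L=\Omega_\epsilon(\log\tau(F))$. If $h<2$, then $\tau(F)<8C$, and the claim follows from $L\ge1$ after decreasing $c$. ∎

### B.5 Proof of Theorem 5.6

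**Cliques.** Let $6\le k\le n^\eta$ and $h=\lfloor k/2\rfloor-1$. Extend an instance on $\Lambda_h$ to an instance $I$ on $K_k$ by adding full relations. Each class $\{a\}\times U$ is independent in $G_I$. A $k$-clique must therefore take one node from each class, and it exists exactly when $I$ is solvable. For $|U|\le n^{1-\eta}$, the graph has at most $n$ nodes. So detecting $K_k$ encodes $(h,n^{1-\eta})$-ladders.

**Outerplanar patterns.** Fix $h\ge2$ and number the nodes of $\Lambda_h$ from $1$ to $2h+2$. For each node $a$, add a separate *windmill* of $a+1$ triangles that share only a center $\mu_a$, and join $a$ to $\mu_a$. The resulting pattern $F_h$ has $k=\Theta(h^2)$ nodes. Its blocks are a ladder, edges and triangles, so it is outerplanar.

Given an instance $I$ on $\Lambda_h$, add the same windmills to $G_I$ and join $\mu_a$ to all of $\{a\}\times U$. Call this graph $G'$. A solution of $I$ gives a copy of $F_h$ in $G'$.

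For the converse, note that $G_I$ is bipartite and each class is independent. The only triangles of $G'$ are therefore those of the windmills. An embedding of $F_h$ maps triangles injectively to triangles, and the two graphs have equally many, so this map is a bijection. The embedding thus maps the windmill nodes onto the windmill nodes and preserves the number of triangles at each node.

The center $\mu_a$ is the only node in exactly $a+1\ge2$ triangles, so it is fixed. Ladder node $a$ is then mapped to a neighbor of $\mu_a$ outside the windmills, which lies in $\{a\}\times U$. These images solve $I$. So detecting $F_h$ encodes $(h,n^{1-\eta})$-ladders for large $n$.

In both cases, Lemma B.4 and Proposition B.6 give $5L+1\ge c_1\log h=\Omega_\epsilon(\log k)$. Choosing $c\le\eta$ small enough also covers bounded values of $k$. ∎

### B.6 Proof of Corollary 5.7

For the first part, take $F_h$ with $h$ large in terms of $L$ and $\epsilon$. Outerplanar graphs have treewidth at most two, so Theorem 4.1 gives the upper bound. Theorem 5.6 gives the lower bound.

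For the upper bound in the second part, apply Lemma A.1 twice with the all-ones matrix. The first application, with $Y$ the diagonal degree matrix, gives every token all the degrees. Each token then writes its neighbor list into its own interval of a vector with $O(n^\alpha)$ coordinates. The second application adds these vectors. Token $0$ now knows $G$, and its MLP returns the answer.

For the lower bound, we may assume $\epsilon<\alpha-1$. Given a large $n'$, put $n=\lceil(n')^{2/\alpha}\rceil\le(n')^2$. Any graph on $n'$ nodes, padded to $n$ nodes, has at most $n^\alpha$ edges. By Lemma B.4, a constant-depth transformer of width $O(n^{\alpha-\epsilon})$ gives a circuit that detects $K_{\lceil\log n\rceil}$ in all $n'$-node graphs. This circuit has constant depth $D$, at most $D(n')^{12}$ gates, and fan-in
$$O(n^{\alpha-\epsilon}\log n)=O\big((n')^{2-\epsilon}\log n'\big).$$
The clique encoding of Appendix B.5 and Proposition B.6 give $D=\Omega(\log\log n')$, a contradiction. ∎
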